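# Variance-reduced Gaussian variational inference on the Bures–Wasserstein manifold is minimax optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic forward-backward schemes fit a Gaussian to a target on $\mathbb R^d$ using one gradient and one Hessian per iteration. Luu et al. (2024) added a control variate to this scheme and proved that it improves the constants in the convergence bounds. We show that it also changes their order: the noise term is governed by the non-Gaussian part of the potential. Our analysis allows step sizes proportional to the inverse smoothness constant. For condition number $\kappa$ and accuracy $\varepsilon$, it gives the worst-case complexity $O(d\kappa/\varepsilon+\kappa\log(1/\varepsilon))$, removing the $\kappa^{3/2}$ and $\kappa^2$ terms from the best previous bound. We also prove a matching lower bound for all randomized algorithms that query derivatives of any order. Under polylogarithmic side conditions, the minimax error after $N$ queries is $\Theta(d\min\{\kappa-1,(\kappa-1)^2\}/N)$, with no logarithmic gap.

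## 1 Introduction

Variational inference (VI) replaces a distribution that is hard to work with by the nearest member of a simple family. For a target $\pi\propto e^{-V}$ and the family $\mathrm{BW}(\mathbb R^d)$ of non-degenerate Gaussians, minimizing $D_{\rm KL}(\mu\Vert\pi)$ amounts to finding

$$
\hat\pi\in\operatorname*{arg\,min}_{\mu\in \mathrm{BW}(\mathbb R^d)}\mathcal F(\mu),\qquad \mathcal F(\mu)=\underbrace{\int V\,d\mu}_{\mathcal E_V(\mu)}+\underbrace{\int\log\mu\,d\mu}_{\mathscr H(\mu)}. \tag{1}
$$

Lambert et al. (2022) approached (1) through gradient flows in the Bures–Wasserstein (BW) geometry. Diao et al. (2023) treated the entropy by a proximal step, obtaining stochastic Gaussian VI (SGVI). Luu et al. (2024) corrected the gradient sample with the score of the current iterate. Their method, SVRGVI, is more accurate by orders of magnitude in experiments.

Suppose that $\alpha I\preceq\nabla^2V\preceq\beta I$, and put $\kappa=\beta/\alpha$. The bounds of Diao et al. and Luu et al. both require $\widetilde O(d\kappa/\varepsilon+\kappa^3)$ iterations to reach $\alpha\mathbb EW_2^2(\mu_N,\hat\pi)\le\varepsilon$. They differ only in constants, so they do not account for the observed gain. The best bound we know under these assumptions is due to Kim et al. (2026):

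$$
O\Big(\frac{d\kappa}{\varepsilon}+\frac{\sqrt d\,\kappa^{3/2}}{\sqrt\varepsilon}\log(\kappa\alpha W_0^2)+\kappa^2\log\frac1\varepsilon\Big),\qquad W_0:=W_2(\mu_0,\hat\pi). \tag{2}
$$

In the other direction, Park et al. (2026) proved that $\kappa\exp(-O(\log^{3/4}\kappa))$ queries are needed for a fixed objective accuracy in dimension $\Theta(\log^2\kappa)$. This leaves a polynomial gap in $\kappa$, and it does not show whether the factor $d/\varepsilon$ is necessary.

**Contributions.** We close both gaps without changing the algorithm of Luu et al.

- **Thm. 1.** For convex $V$, the objective gap is $O(W_0^2/(\eta N)+\eta\sigma^2)$ at step size $\eta$. With the full control variate, $\sigma^2\le\beta d$ in general and $\sigma^2=0$ for Gaussian targets.
- **Thm. 2.** For strongly convex $V$, $O(\kappa\log(2+\alpha W_0^2/\varepsilon)+\sigma^2/(\alpha\varepsilon))$ iterations suffice, both in Wasserstein distance and in objective value.
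- **Thm. 3.** Started at the mode, SVRGVI is minimax optimal up to an absolute constant, jointly in $d$, $\kappa$ and $N$, once $d$ and $N/\kappa$ exceed fixed powers of $\log N$.

## 2 Background

We write $\|\cdot\|_F$ for the Frobenius norm and $\Delta(\mu)=\mathcal F(\mu)-\mathcal F(\hat\pi)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 2.1 Bures–Wasserstein geometry

Tangent vectors at $\mu=\mathcal N(m,\Sigma)$ are affine maps with symmetric linear part. They carry the $L^2(\mu)$ inner product $\langle\cdot,\cdot\rangle_\mu$. The optimal transport map between two Gaussians is affine with positive definite linear part. The BW gradients are (Lambert et al., 2022)

$$
\nabla_{\rm BW}\mathcal E_V(\mu)(x)=\mathbb E_\mu\nabla V+(\mathbb E_\mu\nabla^2V)(x-m),\qquad \nabla_{\rm BW}\mathscr H(\mu)(x)=-\Sigma^{-1}(x-m).
$$

By Stein's identity, the first is the $L^2(\mu)$ projection of $\nabla V$ onto the affine maps. The minimizer $\hat\pi=\mathcal N(\hat m,\hat\Sigma)$ satisfies

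$$
\mathbb E_{\hat\pi}\nabla V=0,\qquad \mathbb E_{\hat\pi}\nabla^2V=\hat\Sigma^{-1}. \tag{3}
$$

### 2.2 Stochastic Gaussian VI

An SGVI iteration moves along a one-sample estimate of $-\nabla_{\rm BW}\mathcal E_V$ and then applies the proximal map of $\eta\mathscr H$. The proximal map keeps the mean and applies

$$
j_\eta(s)=\tfrac12\big(s+2\eta+\sqrt{s(s+4\eta)}\big)
$$

to the eigenvalues of the covariance (Wibisono, 2018). If it sends $\nu$ to $\nu^+$, then convexity of $\mathscr H$ along generalized geodesics gives (Ambrosio et al., 2005, Thm. 4.1.2; Diao et al., 2023, Lem. 3.2)

$$
W_2^2(\nu^+,\hat\pi)\le W_2^2(\nu,\hat\pi)-W_2^2(\nu,\nu^+)-2\eta\big(\mathscr H(\nu^+)-\mathscr H(\hat\pi)\big). \tag{4}
$$

## 3 Stochastic variance-reduced Gaussian VI

> **Algorithm 1** (SVRGVI; Luu et al., 2024). Given $\mu_k=\mathcal N(m_k,\Sigma_k)$, a deterministic step size $\eta_k>0$, and a coefficient $c_k$ determined by the past:
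>
> 1. Sample $X_k\sim\mu_k$.
> 2. Put $\tilde b_k=\nabla V(X_k)-c_k\Sigma_k^{-1}(X_k-m_k)$ and $S_k=\nabla^2V(X_k)$.
> 3. Put $m_{k+1}=m_k-\eta_k\tilde b_k$, $\ \Sigma_{k+1/2}=(I-\eta_kS_k)\Sigma_k(I-\eta_kS_k)$, and $\Sigma_{k+1}=j_{\eta_k}(\Sigma_{k+1/2})$.

The choice $c_k=0$ is SGVI.

**Standing assumptions.** The potential is $C^2$ with $\alpha I\preceq\nabla^2V\preceq\beta I$ for some $\alpha\ge0$, and (1) has a solution. The initial covariance satisfies $\beta^{-1}I\preceq\Sigma_0\preceq\alpha^{-1}I$, where the upper bound is void if $\alpha=0$.

**The noise level.** Let $\zeta,\delta\ge0$ be such that $|1-c_k|\le\zeta$ for all $k$ and, for some matrix $A\succeq0$,

$$
A\preceq\nabla^2V(x)\preceq A+\delta I\qquad\text{for all }x. \tag{5}
$$

One may always take $\delta=\beta-\alpha$. For a Gaussian target, one may take $\delta=0$. For a Gaussian prior and a log-concave likelihood, one may take $\delta$ to be the smoothness constant of the log-likelihood alone. The updates use neither $A$ nor $\delta$. Define

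$$
\sigma^2=d\big(\min\{\delta,\delta^2/\alpha\}+\zeta^2\beta\big),
$$

reading the minimum as $\delta$ when $\alpha=0$.

## 4 Theory

Let $g_k(x)=\tilde b_k+S_k(x-m_k)$ and $e_k=g_k-\nabla_{\rm BW}\mathcal E_V(\mu_k)$. Write $\mathbb E_k$ for expectation over $X_k$ given the past, so that $\mathbb E_ke_k=0$.

The earlier analyses bound the variance of $e_k$ at each iterate separately, in terms of that iterate's distance from optimality. This costs powers of $\kappa$ in the step size. We instead bound the variance accumulated along the trajectory. The key observation is that a large sampled Hessian shrinks the covariance, while the proximal step restores at most $2\eta_kd$ of its trace.

**Lemma 1.** *If $\eta_k\le1/(2\beta)$ for all $k$, then almost surely $\beta^{-1}I\preceq\Sigma_k\preceq\alpha^{-1}I$ and*

$$
\eta_k\operatorname{Tr}(S_k\Sigma_k)\le\tfrac23(\operatorname{Tr}\Sigma_k-\operatorname{Tr}\Sigma_{k+1})+\tfrac43\eta_kd .
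$$

The next lemma shows that, with the control variate, the remaining noise is controlled by the objective gap.

**Lemma 2.** *Let $v_k=\mathbb E_k\|(S_k-\mathbb E_kS_k)\Sigma_k^{1/2}\|_F^2$. Under the hypothesis of Lemma 1,*

$$
\mathbb E_k\|e_k\|_{\mu_k}^2\le2v_k+12\beta\Delta(\mu_k)+2\zeta^2\beta d,\qquad
v_k\le\min\{\delta\,\mathbb E_k\operatorname{Tr}(S_k\Sigma_k),\ \delta^2\operatorname{Tr}\Sigma_k\}.
$$

Appendices A.1 and A.2 prove these lemmas. Appendix A.3 deduces the following two theorems.

**Theorem 1 (Convex case).** *Let $\alpha=0$, $\Sigma_0=\beta^{-1}I$ and $\eta_k=\eta\le1/(48\beta)$. Then*

$$
\frac1N\sum_{k=1}^N\mathbb E\Delta(\mu_k)\le\frac{(1+\eta\beta)W_0^2}{\eta N}+6\eta\sigma^2 .
$$

**Theorem 2 (Strongly convex case).** *Let $\alpha>0$.*

*(a) If $\eta_k=\eta\le1/(48\beta)$, then*

$$
\mathbb EW_2^2(\mu_N,\hat\pi)\le(1+\eta\beta)e^{-\alpha\eta N}W_0^2+\frac{8\eta\sigma^2}{\alpha}.
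$$

*(b) Let $\eta_k=2/(\alpha(k+96\kappa))$ and $N\ge96\kappa$. Draw $J\in\{1,\dots,N\}$ independently, with $\mathbb P(J=j)\propto j+96\kappa-2$. Then*

$$
\mathbb E\big[\alpha W_2^2(\mu_N,\hat\pi)+\Delta(\mu_J)\big]\le2\Big(\frac{96\kappa}{N}\Big)^2\alpha W_0^2+\frac{32\sigma^2}{\alpha N}.
$$

*(c) Running (a) with $\eta=1/(48\beta)$ and then (b) makes the left side of (b) at most $\varepsilon$ after*

$$
O\Big(\kappa\log\Big(2+\frac{\alpha W_0^2}{\varepsilon}\Big)+\frac{\sigma^2}{\alpha\varepsilon}\Big)
$$

*iterations in total.*

**Remark 1.** Theorems 3 and 4 of Luu et al. assume that variance reduction occurs at every iterate, and their bounds are asymptotic for small $\eta$. Neither qualification is needed here.

- **Convex.** Their bound contains terms of order $\eta\beta^3\lambda_{\max}(\hat\Sigma)W_0^2$ and $\eta\beta d$. Theorem 1 removes the first. For $c_k=1$, it replaces the second by $\eta\delta d$.
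- **Strongly convex.** They require $\eta\le1/(48\beta\kappa^2)$, and their noise floor is at least $8\eta\beta d/\alpha$. Theorem 2 permits steps $\kappa^2$ times larger. For $c_k=1$, its floor is $8\eta d\min\{\delta,\delta^2/\alpha\}/\alpha$.
- **Comparison with (2).** For $c_k\in[0,2]$ we may take $\sigma^2\le2\beta d$. Part (c) is therefore linear in $\kappa$, also for SGVI.

**Remark 2.** For a Gaussian target with precision $A$, part (a) with $c_k=1$ gives geometric convergence at a constant step size. SGVI has the same covariance iterates, but its mean satisfies

$$
m_{k+1}-\hat m=(I-\eta A)(m_k-\hat m)-\eta A(X_k-m_k).
$$

The limiting covariance of this recursion is $\eta(2I-\eta A)^{-1}$, so the limiting mean squared error of SGVI is at least $\eta d/2$. Geometric convergence of score-corrected methods on Gaussian targets is already known in Euclidean coordinates (Kim et al., 2024; Park et al., 2026).

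We now ask whether another estimator, momentum, or a better choice of query points could do more. Let $\mathcal V$ be the class of $C^\infty$ potentials on $\mathbb R^d$ with $\alpha I\preceq\nabla^2V\preceq\beta I$ and minimum at the origin. An *$N$-query algorithm* is a measurable, possibly randomized procedure that selects $N$ points adaptively, receives $V$ and all its derivatives at each, and outputs a Gaussian $\nu$. Its computation is unrestricted. For either loss, $\alpha W_2^2(\nu,\hat\pi)$ or $\Delta(\nu)$, put

$$
\mathcal R_N=\inf_{\text{algorithms}}\ \sup_{V\in\mathcal V}\ \mathbb E[\text{loss}],\qquad \psi(\kappa)=\min\{\kappa-1,(\kappa-1)^2\}.
$$

**Theorem 3 (Minimax optimality).** *There is an absolute constant $C$ such that, if $\kappa>1$, $N\ge3$, $d\ge C\log^3N$ and $N\ge C\kappa\log^{14}N$, then for both losses*

$$
\frac1C\,\frac{d\,\psi(\kappa)}{N}\le\mathcal R_N\le C\,\frac{d\,\psi(\kappa)}{N}.
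$$

*The upper bound needs only $N\ge96\kappa$. It is attained by Algorithm 1 with $c_k=1$, $\mu_0=\mathcal N(0,\beta^{-1}I)$, and the steps and outputs of Theorem 2(b).*

For $\kappa\ge2$, the query complexity in this range is thus $\Theta(d\kappa/\varepsilon)$.

Appendix A.4 contains the proof. The hard potentials penalize the squared distance to a ball cut by a Poisson family of slabs. Each query reveals only a small fraction of the slabs, and the unseen ones move $\hat\Sigma$ by a Monte Carlo amount.

## 5 Discussion

The lower bound is closest to that of Park et al. (2026). They introduced the mollified squared distance to a ball with one hidden cap removed as a hard instance for Gaussian VI. We use many caps, so that the difficulty lies in estimating their aggregate effect. This yields the factor $d/\varepsilon$ and removes the subpolynomial loss in $\kappa$. Their theorem applies in a slightly smaller dimension and also controls the initial gap.

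Random polytopes of this kind go back to Nazarov (2003), and Chen et al. (2024) used them in query lower bounds for convexity testing. Averaging over unseen perturbations is Bakhvalov's (1959) method for numerical integration. The explored region in our proof is a Poisson stopping set (Zuyev, 1999; Last et al., 2021).

For the upper bounds, the one-step inequality and the eigenvalue control come from Diao et al. (2023). Bounding variance by suboptimality and switching to decreasing steps are standard (Gower et al., 2019), and Kim et al. (2026) use this approach for Gaussian VI. The score correction is related to that of Roeder et al. (2017). What we add is the trace inequality of Lemma 1 and its combination with (5).

Acceleration is possible with exact expectations (Park et al., 2026; Nylöf et al., 2026) or small Hessian variation (Park et al., 2026). Fisher–Rao methods have affine-invariant guarantees, with higher powers of a possibly smaller condition number (Lai and Chen, 2026). Theorem 3 concerns the worst case over $\mathcal V$ and is consistent with these results.

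We have not optimized the logarithmic exponents in Theorem 3. We also do not determine the optimal rate for $\alpha=0$ or for gradient-only queries.

## 6 Conclusion

Stochastic forward-backward Gaussian VI tolerates step sizes of the same order as its deterministic version. With the score control variate, its noise floor depends only on the non-Gaussian curvature of the target. For smooth strongly log-concave targets in the range of Theorem 3, no method based on pointwise derivatives improves its worst-case error by more than a constant factor.

## Appendix A: Theory

### A.1 Proof of Lemma 1

The function $j_\eta$ is increasing, and $j_\eta((1-\eta s)^2/s)=1/s$ for $0<s\le1/\eta$. If $\Sigma_k$ satisfies the claimed bounds, then

$$
\frac{(1-\eta_k\beta)^2}{\beta}I\preceq\Sigma_{k+1/2}\preceq\frac{(1-\eta_k\alpha)^2}{\alpha}I ,
$$

so $\Sigma_{k+1}$ satisfies them too. Since $j_\eta(s)\le s+2\eta$ and $\eta_kS_k^2\preceq S_k/2$,

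$$
\operatorname{Tr}\Sigma_{k+1}\le\operatorname{Tr}\Sigma_{k+1/2}+2\eta_kd\le\operatorname{Tr}\Sigma_k-\tfrac32\eta_k\operatorname{Tr}(S_k\Sigma_k)+2\eta_kd .\qquad\square
$$

### A.2 Proof of Lemma 2

We first record three consequences of a Taylor expansion. Let $\mu=\mathcal N(m,\Sigma)$, and let $u$ be a tangent vector whose linear part has eigenvalues $s_i>-1$. Then

$$
\mathcal F((\mathrm{id}+u)_\#\mu)-\mathcal F(\mu)=\langle\nabla_{\rm BW}\mathcal F(\mu),u\rangle_\mu+r+\sum_i\big(s_i-\log(1+s_i)\big), \tag{6}
$$

where $\frac\alpha2\|u\|_\mu^2\le r\le\frac\beta2\|u\|_\mu^2$.

Applying (6) to the optimal maps from $\hat\pi$ to $\mu$ and from $\mu$ to $\hat\pi$ gives

$$
\Delta(\mu)\ge\tfrac\alpha2W_2^2(\mu,\hat\pi),\qquad \alpha W_2(\mu,\hat\pi)\le\|\nabla_{\rm BW}\mathcal F(\mu)\|_\mu . \tag{7}
$$

Both (3) and (7) remain valid when $\nabla V$ is only Lipschitz, with the Hessian defined almost everywhere.

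Now let $\Sigma\succeq\beta^{-1}I$. Consider the optimal map from $\hat\pi$ to $\mu$ in an eigenbasis of its linear part. We have $\hat\Sigma_{ii}\ge1/\beta$ by (3), and $(1+s_i)^2\hat\Sigma_{ii}=\Sigma_{ii}\ge1/\beta$. Hence

$$
s_i-\log(1+s_i)\le\frac{s_i^2}{2\min\{1,1+s_i\}^2}\le\frac\beta2s_i^2\hat\Sigma_{ii},
$$

and (6) yields

$$
\Delta(\mu)\le\beta W_2^2(\mu,\hat\pi). \tag{8}
$$

Next put $G=\mathbb E_\mu\nabla^2V-\Sigma^{-1}$, so that $\|G\|_{\rm op}\le\beta$, and take $u(x)=-G(x-m)/(3\beta)$. As $|s_i|\le1/3$, the sum in (6) is at most $\sum_is_i^2\le\beta\|u\|_\mu^2$. The right side of (6) is then at most $-\|G\Sigma^{1/2}\|_F^2/(6\beta)$. Therefore

$$
\|G\Sigma^{1/2}\|_F^2\le6\beta\Delta(\mu). \tag{9}
$$

We turn to the lemma. The constant and centered linear parts of $e_k$ are orthogonal, so $\mathbb E_k\|e_k\|_{\mu_k}^2=v_k+\mathbb E_k\|\tilde b_k-\mathbb E_k\tilde b_k\|^2$. The Gaussian Poincaré inequality bounds the last term by

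$$
\mathbb E_k\|(S_k-c_k\Sigma_k^{-1})\Sigma_k^{1/2}\|_F^2=v_k+\|(\mathbb E_kS_k-c_k\Sigma_k^{-1})\Sigma_k^{1/2}\|_F^2 .
$$

By (9) and $\operatorname{Tr}\Sigma_k^{-1}\le\beta d$, this is at most $v_k+12\beta\Delta(\mu_k)+2\zeta^2\beta d$.

Finally, $v_k\le\mathbb E_k\operatorname{Tr}((S_k-A)^2\Sigma_k)$. By (5), $(S_k-A)^2\preceq\delta(S_k-A)$, and the latter is dominated by both $\delta S_k$ and $\delta^2I$. $\square$

### A.3 Proof of Theorems 1 and 2

**One step.** We repeat the argument of Diao et al. (2023, Lem. 5.1), which uses only unbiasedness of $g_k$. Inner products are in $L^2(\mu_k)$.

Let $T$ be the optimal map from $\mu_k$ to $\hat\pi$. Let $\mathrm{id}+u$ be $\mathrm{id}-\eta_kg_k$ followed by the optimal map from $\mu_{k+1/2}=(\mathrm{id}-\eta_kg_k)_\#\mu_k$ to $\mu_{k+1}$. By (4),

$$
\begin{aligned}
W_2^2(\mu_{k+1},\hat\pi)&+2\eta_k\big(\mathscr H(\mu_{k+1})-\mathscr H(\hat\pi)\big)\le\|\mathrm{id}-\eta_kg_k-T\|^2-\|u+\eta_kg_k\|^2\\
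&=W_2^2(\mu_k,\hat\pi)-2\eta_k\langle g_k,\mathrm{id}-T\rangle-\|u\|^2-2\eta_k\langle g_k,u\rangle .
\end{aligned}
$$

Since $T$ and $u$ are affine, convexity and smoothness of $V$ give

$$
\begin{aligned}
\mathbb E_k\langle g_k,\mathrm{id}-T\rangle&\ge\mathcal E_V(\mu_k)-\mathcal E_V(\hat\pi)+\tfrac\alpha2W_2^2(\mu_k,\hat\pi),\\
\langle g_k,u\rangle&\ge\mathcal E_V(\mu_{k+1})-\mathcal E_V(\mu_k)-\tfrac\beta2\|u\|^2+\langle e_k,u\rangle .
\end{aligned}
$$

Using $\eta_k\beta\le\frac12$ and $-2\eta_k\langle e_k,u\rangle\le\frac12\|u\|^2+2\eta_k^2\|e_k\|^2$, we obtain

$$
\mathbb E_k\big[W_2^2(\mu_{k+1},\hat\pi)+2\eta_k\Delta(\mu_{k+1})\big]\le(1-\alpha\eta_k)W_2^2(\mu_k,\hat\pi)+2\eta_k^2\mathbb E_k\|e_k\|^2 .
$$

Put $L_k=\mathbb E[W_2^2(\mu_k,\hat\pi)+\eta_k\Delta(\mu_k)]$ and $z_k=\mathbb Ev_k+\zeta^2\beta d$. In Theorem 1 and Theorem 2(a,b), the steps are nonincreasing and $24\beta\eta_k\le\frac12\le1-\alpha\eta_k$. Lemma 2 and (8) therefore give

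$$
L_{k+1}+\eta_k\mathbb E\Delta(\mu_{k+1})\le(1-\alpha\eta_k)L_k+4\eta_k^2z_k,\qquad L_0\le(1+\eta_0\beta)W_0^2. \tag{10}
$$

**Theorem 1.** Here $\operatorname{Tr}\Sigma_N\ge d/\beta=\operatorname{Tr}\Sigma_0$. Lemmas 1 and 2 thus give $\sum_{k<N}z_k\le\frac43N\sigma^2$. Sum (10) and divide by $\eta N$.

**Theorem 2.** Let $0\le w_0\le\dots\le w_{N-1}$. Summation by parts and $0\le\operatorname{Tr}\Sigma_k\le d/\alpha$ give

$$
\sum_{k<N}w_k(\operatorname{Tr}\Sigma_k-\operatorname{Tr}\Sigma_{k+1})\le w_{N-1}d/\alpha.
$$

If $\delta\ge\alpha$, combine this with Lemma 1 and the first bound on $v_k$. Otherwise use $v_k\le\delta^2d/\alpha$. In both cases,

$$
\sum_{k<N}w_k\eta_kz_k\le\sigma^2\Big(\frac{2w_{N-1}}{3\alpha}+\frac43\sum_{k<N}w_k\eta_k\Big). \tag{11}
$$

(a) Unroll (10) and take $w_k=(1-\alpha\eta)^{N-1-k}$. The right side of (11) is at most $2\sigma^2/\alpha$, which gives the claim.

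(b) Let $w_k=k+96\kappa-1$, so that $1-\alpha\eta_k=(w_k-1)/(w_k+1)$. Multiply (10) by $w_k(w_k+1)$ and telescope:

$$
N^2L_N+\frac2\alpha\sum_{k<N}w_k\mathbb E\Delta(\mu_{k+1})\le(96\kappa)^2L_0+\frac8\alpha\sum_{k<N}w_k\eta_kz_k .
$$

Since $w_{N-1}\le2N$ and $w_k\eta_k\le2/\alpha$, (11) bounds the last term by $32N\sigma^2/\alpha^2$. Conclude using $\sum_{k<N}w_k\ge N^2/2$.

(c) After $\lceil48\kappa\log(2+2\alpha W_0^2/\varepsilon)\rceil$ steps of (a), we have $\alpha\mathbb EW_2^2\le\varepsilon+\sigma^2/(6\beta)$. By Lemma 1, this iterate is an admissible initialization for (b). For $N\ge192\kappa$, the bound in (b) has expectation at most $\varepsilon/2+48\sigma^2/(\alpha N)$. It suffices to take also $N\ge96\sigma^2/(\alpha\varepsilon)$. $\square$

### A.4 Proof of Theorem 3

#### Upper bound

Let $X\sim\hat\pi$. Stein's identity and (3) give $\alpha\mathbb E\|X\|^2\le\mathbb E\langle\nabla V(X),X\rangle=d$. Moreover,

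$$
\alpha\|\hat m\|=\|\mathbb E[\nabla V(X)-\alpha X]\|\le(\beta-\alpha)\sqrt{d/\alpha}.
$$

Thus $\alpha\|\hat m\|^2\le d\min\{1,\kappa-1\}^2$. The same bound holds for $\alpha\|\hat\Sigma^{1/2}-\beta^{-1/2}I\|_F^2$, which is at most $d(1-\kappa^{-1/2})^2$. Consequently $\kappa\alpha W_0^2\le4d\psi(\kappa)$. Apply Theorem 2(b) with $\zeta=0$ and $\delta=\beta-\alpha$, for which $\sigma^2/\alpha=d\psi(\kappa)$.

#### Tools for the lower bound

By (7), it suffices to treat the Wasserstein loss. We first work in an auxiliary dimension $n$, with $\gamma=\mathcal N(0,I_n)$. Let $\omega$ be a Poisson process on $\mathbb R^n$ with intensity $M\gamma$, and write $\omega+a=\omega\cup\{a\}$. We use four standard facts.

- **Mecke formula** (Last and Penrose, 2017, Ch. 4). For $F\ge0$,
$$
\mathbb E\sum_{\omega'\subseteq\omega,\ |\omega'|=j}F(\omega',\omega\setminus\omega')=\frac{M^j}{j!}\int\mathbb EF(\{a_1,\dots,a_j\},\omega)\,d\gamma^{\otimes j}.
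$$
- **Poisson Poincaré inequality** (ibid., Ch. 18). For square-integrable $F$,
$$\operatorname{Var}F(\omega)\le M\int\mathbb E(F(\omega+a)-F(\omega))^2\,d\gamma(a).$$
- **Hypercontractivity** (Nelson, 1973). For $0<h<1$, the operator $T_hg(x)=\int g(\sqrt h\,x+\sqrt{1-h}\,x')\,d\gamma(x')$ satisfies $\|T_hg\|_{L^2(\gamma)}\le\|g\|_{L^{1+h}(\gamma)}$.
- **Gaussian concentration.** A $1$-Lipschitz function deviates from its $\gamma$-mean by more than $s$ with probability at most $2e^{-s^2/2}$.

#### Step 1: Construction

Two absolute constants $p_0\in(0,1]$ and $\theta_0\in(0,1/24]$ will be fixed in Step 5. Until then, implicit constants do not depend on them. Let $p=p_0/N$, and define $t$ by $\mathbb P(|\mathcal N(0,1)|\ge t)=p$. Set

$$
h=t^{-2},\quad n=\lceil100t^6\rceil,\quad b=\frac{\kappa-1}2,\quad\theta=\min\Big\{\theta_0,\frac1{18b}\Big\},\quad\lambda=\theta n,\quad M=\frac\lambda p,
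$$

$$
R=\begin{cases}(1+2h)\sqrt n,&\theta\le h,\\(1-4\theta)\sqrt n,&\theta>h.\end{cases}
$$

The constant $C$ of the theorem is chosen last. By enlarging it, we may assume that $t$ is as large as needed, that $t^2\le4\log N$, that $n\le d$, and that $\theta\ge p$. In particular $M\ge1$, $p\asymp t^{-1}e^{-t^2/2}$, and $p\ge e^{-t^2}$.

By concentration, the shell $\mathcal G=\{x:|\|x\|-\sqrt n|\le h\sqrt n\}$ has $\gamma(\mathcal G^c)\le p^8$. Hence

$$
n\,\gamma(\mathcal G^c)^{1/2}\le\lambda/2. \tag{12}
$$

Define

$$
K_\omega=\{y:\|y\|\le R,\ |\langle a,y\rangle|\le tR\ \text{ for all }a\in\omega\},\qquad f_\omega=\tfrac12\operatorname{dist}(\cdot,K_\omega)^2 .
$$

The projection $y_\omega$ onto $K_\omega$ is odd and $1$-Lipschitz. The function $f_\omega$ is even and convex, with $\nabla f_\omega(x)=x-y_\omega(x)$. Its Hessian $\Pi_\omega$ exists almost everywhere and satisfies $0\preceq\Pi_\omega\preceq I$. We set $\Pi_\omega=0$ elsewhere and write $\bar\Pi(x)=\mathbb E\Pi_\omega(x)$.

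For $\|y\|\le R$, let

$$
D(y)=\{a:|\langle a,y\rangle|\ge tR\},\qquad\text{so that}\quad\gamma(D(y))\le p .
$$

Adding or deleting constraints that are strictly slack at a projection leaves that projection unchanged. Therefore $a$ is active at $y_{\omega+a}(x)$ exactly when $a\in D(y_\omega(x))$. In that case $\langle a,y_{\omega+a}(\cdot)\rangle$ has an extremum at $x$. Otherwise the two projections agree near $x$. For almost every $x$, it follows that

$$
\Pi_{\omega+a}(x)=\Pi_\omega(x)\ \text{ if }a\notin D(y_\omega(x)),\qquad \Pi_{\omega+a}(x)\,a=a\ \text{ if }a\in D(y_\omega(x)). \tag{13}
$$

By the Mecke formula, the number $k_\omega(x)$ of points of $\omega$ active at $y_\omega(x)$ has expectation at most $Mp=\lambda$.

#### Step 2: Geometric estimates

**Lemma 3.** *Let $q_\omega(a)=\gamma\{x:a\in D(y_\omega(x))\}$. There is an absolute $\chi>0$ such that:*

1. *$\|\operatorname{Tr}\bar\Pi\|_{L^2(\gamma)}\le9\lambda$;*
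2. *$\mathbb E\int\gamma(D(y_\omega(x)))\,d\gamma(x)\ge\chi p$;*
3. *$\|q_\omega\|_{L^2(\gamma)}\lesssim p$ for every finite $\omega$.*

*Proof.* Fix $x$ where the Hessian exists, and write $y=y_\omega(x)$. Let $v$ be a unit vector orthogonal to all active points of $\omega$.

If $\|y\|<R$, then $y\pm sv\in K_\omega$ for small $s$. Thus $f_\omega(x\pm sv)\le f_\omega(x)$ and $v^\top\Pi_\omega(x)v=0$.

If $\|y\|=R$ and also $v\perp y$, then $(y\pm sv)/\sqrt{1+s^2/R^2}\in K_\omega$ for small $s$. Hence

$$
f_\omega(x\pm sv)\le f_\omega(x)+\frac{s^2}{2R^2}\langle x-y,y\rangle+O(|s|^3),
$$

which gives $v^\top\Pi_\omega(x)v\le\|x\|/R-1$. Using $\Pi_\omega\preceq I$ in the remaining directions, we get

$$
\operatorname{Tr}\Pi_\omega(x)\le k_\omega(x)+\mathbf 1_{\{\|y\|=R\}}\big(1+n(\|x\|/R-1)\big). \tag{14}
$$

Now let $x\sim\gamma$ be independent of $\omega$. We have $\|y\|\le\|x\|$, and Stein's identity gives

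$$
\mathbb E\big[\|x\|(\|x\|-\|y\|)\big]\le\mathbb E\langle x,x-y\rangle=\mathbb E\operatorname{Tr}\Pi_\omega(x). \tag{15}
$$

*Case $\theta\le h$.* On $\mathcal G$ we have $\|y\|<R$. So (12) and (14) give $\|\operatorname{Tr}\bar\Pi\|_{L^2(\gamma)}\le2\lambda\le2hn$. By (15) and Markov's inequality, with probability at least $1/2$ both $x\in\mathcal G$ and $\|x\|(\|x\|-\|y\|)\le8hn$. On this event $\|y\|\ge(1-10h)\sqrt n$, so $tR/\|y\|\le t+13/t$. Hence $\gamma(D(y))\gtrsim p$.

*Case $\theta>h$.* Here $\lambda\ge1$, and $3\theta\sqrt n\le\|x\|-R\le5\theta\sqrt n$ on $\mathcal G$. The factor multiplying the indicator in (14) is therefore at most $7\lambda$ on $\mathcal G$, which with (12) proves claim 1. By (12), (14) and (15),

$$
\tfrac52\lambda\le\mathbb E\operatorname{Tr}\Pi_\omega(x)\le\tfrac32\lambda+7\lambda\,\mathbb P(\|y\|=R).
$$

So $\gamma(D(y))=p$ with probability at least $1/7$. Claims 1 and 2 now hold in both cases.

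For claim 3, fix $\omega$, and let $y,y'$ be the projections of independent $x,x'\sim\gamma$. Then $\|q_\omega\|_{L^2(\gamma)}^2=\mathbb E\gamma(D(y)\cap D(y'))$. Given $x'$, the variable $r=\langle y,y'\rangle/R^2$ is an odd $R^{-1}$-Lipschitz function of $x$. Thus $\mathbb P(|r|>h)\le2e^{-R^2h^2/2}\le p^2$.

Suppose $|r|\le h$. For $a\sim\gamma$, the pair $(\langle a,y\rangle,\langle a,y'\rangle)/R$ is Gaussian, with covariance $r$ and variances at most one. Add independent centered Gaussians to make both variances one. With conditional probability at least $1/4$, neither absolute value decreases.

By convexity of the exponent, the density of the new pair at $(t+s,t+s')$ is at most a constant times $\exp(-(t^2+t(s+s'))/(1+r))$. Integrate over $s,s'\ge0$, and treat the other three quadrants by changing signs. This yields

$$
\gamma(D(y)\cap D(y'))\lesssim t^{-2}e^{-t^2/(1+h)}\lesssim p^2.\qquad\square
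$$

#### Step 3: From the optimal Gaussian to an averaged Hessian

By rotation invariance and Lemma 3, $\int\bar\Pi\,d\gamma=\tau I$ with $0\le\tau\le9\theta$. Put $\alpha_0=1-b\tau\in[1/2,1]$. Let $\hat\pi_\omega=\mathcal N(0,\hat\Sigma_\omega)$ solve (1) for the even potential $\frac{\alpha_0}2\|x\|^2+bf_\omega(x)$. Define

$$
Q_\omega=b\int(\Pi_\omega-\bar\Pi)\,d\gamma,\qquad\rho=bp\sqrt M,\qquad\|B\|_\diamond=\|B\|_F+|\operatorname{Tr}B| .
$$

The next lemma says that an estimate of $\hat\pi_\omega$ provides an estimate of $Q_\omega$.

**Lemma 4.** *There are a bounded deterministic matrix-valued map $\Phi$ on Gaussians and a random variable $\Xi=\Xi(\omega)\ge0$ with $\mathbb E\Xi^2\lesssim n\rho^2$ such that, for every Gaussian $\nu$ and symmetric $B$,*

$$
|\langle Q_\omega-\Phi(\nu),B\rangle|\lesssim\big(W_2(\nu,\hat\pi_\omega)+t\,\Xi^{3/2}\big)\|B\|_\diamond .
$$

*Proof.* Let $\ell_\Sigma=d\mathcal N(0,\Sigma)/d\gamma$. For symmetric $E,E'$ of Frobenius norm at most $1/2$,

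$$
\langle\ell_{I+E},\ell_{I+E'}\rangle_{L^2(\gamma)}=\det(I-EE')^{-1/2}=\exp\sum_{j\ge1}\frac{\operatorname{Tr}((EE')^j)}{2j}.
$$

The trace of a product of two or more matrices is bounded by the product of their Frobenius norms. So the mixed derivative of this kernel in $E$ and $E'$ is bounded by an absolute constant. Integrating it along a segment in each variable gives

$$
\|\ell_{I+E}-\ell_{I+E'}\|_{L^2(\gamma)}\lesssim\|E-E'\|_F . \tag{16}
$$

Let $H_\omega(\Sigma)=\int\Pi_\omega\,d\mathcal N(0,\Sigma)$ and $\bar H=\mathbb EH_\omega$. Define

$$
\Gamma(\Sigma)=\Sigma^{-1}-I-b\big(\bar H(\Sigma)-\bar H(I)\big),\qquad\mathcal B=\{\Sigma=\Sigma^\top:\|\Sigma-I\|_F\le h/2\}.
$$

Then $\Gamma(I)=0$, and the optimality condition (3) reads

$$
\Gamma(\hat\Sigma_\omega)=b(H_\omega-\bar H)(\hat\Sigma_\omega). \tag{17}
$$

*The left side of (17).* Write $\hat x=x/\|x\|$. Rotation invariance gives $\bar\Pi(x)=u(I-\hat x\hat x^\top)+w\,\hat x\hat x^\top$, where $u,w\ge0$ depend only on $\|x\|$. Thus

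$$
\langle\bar\Pi,B\rangle=u\operatorname{Tr}B+(w-u)\hat x^\top B\hat x,\qquad u\le\frac{\operatorname{Tr}\bar\Pi}{n-1},\qquad|w-u|\le\operatorname{Tr}\bar\Pi .
$$

Under $\gamma$, the direction $\hat x$ is independent of $\|x\|$, and

$$
\mathbb E(\hat x^\top B\hat x)^2=\frac{(\operatorname{Tr}B)^2+2\|B\|_F^2}{n(n+2)}.
$$

Lemma 3 therefore gives $\|\langle\bar\Pi,B\rangle\|_{L^2(\gamma)}\lesssim\theta\|B\|_\diamond$. Using (16), $b\theta\le1$, and the Lipschitz property of inversion on $\mathcal B$, we obtain

$$
|\langle\Gamma(\Sigma)-\Gamma(\Sigma'),B\rangle|\lesssim\|\Sigma-\Sigma'\|_F\|B\|_\diamond\qquad(\Sigma,\Sigma'\in\mathcal B). \tag{18}
$$

*The right side of (17).* Define $\Xi^2=b^2\int\|T_h(\Pi_\omega-\bar\Pi)\|_F^2\,d\gamma$. Since $T_h$ preserves means, $\|Q_\omega\|_F\le\Xi$. For $\Sigma\in\mathcal B$, integrating $g$ against $\mathcal N(0,\Sigma)$ is the same as integrating $T_hg$ against $\mathcal N(0,I+(\Sigma-I)/h)$. Hence (16) gives

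$$
\|b(H_\omega-\bar H)(\Sigma)-Q_\omega\|_F\lesssim h^{-1}\|\Sigma-I\|_F\,\Xi\qquad(\Sigma\in\mathcal B). \tag{19}
$$

By (13), $\|\Pi_{\omega+a}-\Pi_\omega\|_F$ vanishes outside a set of $\gamma$-measure $q_\omega(a)$. It is at most $\sqrt n$ everywhere. Apply the Poisson Poincaré inequality entrywise, then hypercontractivity, Jensen's inequality and Lemma 3:

$$
\mathbb E\Xi^2\le b^2Mn\,\mathbb E\int q_\omega^{2/(1+h)}d\gamma\lesssim b^2Mn\,p^{2/(1+h)}\lesssim n\rho^2 .
$$

The last step uses $p^{-2h}\le e^2$.

*Combining the two sides.* The BW gradient of the objective at $\gamma$ is $x\mapsto Q_\omega x$. By (7), $\|\hat\Sigma_\omega^{1/2}-I\|_F\le2\Xi$. Since $\hat\Sigma_\omega\preceq2I$, it follows that $\|\hat\Sigma_\omega-I\|_F\le5\Xi$.

Let $P$ be the Frobenius projection onto $\mathcal B$, and put $\Phi(\nu)=\Gamma(P(\operatorname{Cov}\nu))$.

- If $\Xi\le h/10$, then $\hat\Sigma_\omega\in\mathcal B$. By (17) and (19), $\|\Phi(\hat\pi_\omega)-Q_\omega\|_F\lesssim\Xi^2/h\lesssim t\,\Xi^{3/2}$.
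- If $\Xi>h/10$, then (18) with $\Sigma'=I$ gives $|\langle\Phi(\hat\pi_\omega)-Q_\omega,B\rangle|\lesssim(h+\Xi)\|B\|_\diamond\lesssim t\,\Xi^{3/2}\|B\|_\diamond$.

By (18), it remains to show $\|P(\operatorname{Cov}\nu)-P(\hat\Sigma_\omega)\|_F\le4W$, where $W=W_2(\nu,\hat\pi_\omega)$. For $W\ge1$, this holds because $\mathcal B$ has diameter $h$. For $W<1$, the optimal map gives $\operatorname{Cov}\nu=(\hat\Sigma_\omega^{1/2}+E)(\hat\Sigma_\omega^{1/2}+E)^\top$ with $\|E\|_F\le W$. Then $\|\operatorname{Cov}\nu-\hat\Sigma_\omega\|_F\le2\sqrt2W+W^2\le4W$, and $P$ is nonexpansive. $\square$

#### Step 4: What the queries reveal

For $s_0>0$, let $D^+(y)=\{a:|\langle a,y\rangle|+s_0\|a\|\ge tR\}$. Take $s_0$ small enough that $\gamma(D^+(y))\le2p$ for all $\|y\|\le R$. Let $\varphi$ be a smooth even probability density supported in the ball of radius $s_0/2$.

Consider a deterministic algorithm that queries $f_\omega*\varphi$ at $x_1,\dots,x_N$ and outputs $\nu$. Its explored region is

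$$
\mathcal C(\omega)=\bigcup_{i\le N}D^+(y_\omega(x_i)),\qquad\gamma(\mathcal C(\omega))\le2p_0 .
$$

Let $\omega'\subseteq\omega$, and suppose that $\omega\setminus\omega'$ is disjoint from $\mathcal C(\omega)$ or is disjoint from $\mathcal C(\omega')$. We claim that the runs on $\omega$ and $\omega'$ coincide and that $\mathcal C(\omega)=\mathcal C(\omega')$.

Indeed, suppose that $x_i$ is a common query. Projections are $1$-Lipschitz, so the constraints in $\omega\setminus\omega'$ are strictly slack for one of the two projections at every point within distance $s_0$ of $x_i$. Hence $y_\omega=y_{\omega'}$ on that ball, and the oracle answers agree. The claim follows by induction.

Consequently, $\omega_*=\omega\cap\mathcal C(\omega)$ is the unique $\omega'\subseteq\omega$ with $\omega'\subseteq\mathcal C(\omega')$ and $(\omega\setminus\omega')\cap\mathcal C(\omega')=\emptyset$. Both $\nu$ and $\mathcal C:=\mathcal C(\omega)$ are functions of $\omega_*$. For $F\ge0$, the Mecke formula gives

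$$
\mathbb EF(\omega_*,\omega\setminus\omega_*)=\sum_{j\ge0}\frac{M^j}{j!}\int\mathbf 1_{\{\omega'\subseteq\mathcal C(\omega')\}}\,\mathbb E\big[\mathbf 1_{\{\omega\cap\mathcal C(\omega')=\emptyset\}}F(\omega',\omega)\big]\,d\gamma^{\otimes j}(\omega').
$$

A Poisson process conditioned to avoid a fixed set is Poisson on its complement. Thus, given $\omega_*$, the process $\omega\setminus\omega_*$ is Poisson with intensity $M\gamma$ restricted to $\mathcal C^c$.

#### Step 5: The effect of the unseen constraints

Put

$$
Z=\sum_{a\in\omega\setminus\omega_*}aa^\top-M\int_{\mathcal C^c}aa^\top d\gamma(a).
$$

By Step 4, $\mathbb E[Z\mid\omega_*]=0$, so $\mathbb E\langle\Phi(\nu),Z\rangle=0$. The fourth-moment formula for compensated Poisson sums gives

$$
\mathbb E\|Z\|_\diamond^4\lesssim\Big(M\int\|a\|^4d\gamma\Big)^2+M\int\|a\|^8d\gamma\lesssim M^2n^4 . \tag{20}
$$

Apply the Mecke formula conditionally on $\omega_*$, and then use (13):

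$$
\mathbb E\langle Q_\omega,Z\rangle=bM\,\mathbb E\int\!\!\int_{D(y_\omega(x))\setminus\mathcal C}a^\top(I-\Pi_\omega(x))a\ d\gamma(a)\,d\gamma(x).
$$

Since $t\ge1$, we have $\int_{D(y)}aa^\top d\gamma\succeq\gamma(D(y))I$. If $\mathcal C$ were not removed, the expected double integral would therefore be at least

$$
\mathbb E\int\gamma(D(y_\omega(x)))\big(n-\operatorname{Tr}\Pi_\omega(x)\big)d\gamma(x)\ge(\chi-9\theta)pn ,
$$

by Lemma 3. By Hölder's inequality and Lemma 3, removing $\mathcal C$ costs at most

$$
\mathbb E\int_{\mathcal C}\|a\|^2q_\omega(a)\,d\gamma(a)\lesssim p\,n\,p_0^{1/4}.
$$

Fix $\theta_0=\min\{1/24,\chi/36\}$, and fix $p_0$ so that this cost is at most $\chi pn/4$. Then

$$
\mathbb E\langle Q_\omega-\Phi(\nu),Z\rangle\ge\tfrac\chi2\,bMpn=\tfrac\chi2\,\rho\,n\sqrt M .
$$

Now apply Lemma 4 with $B=Z$. By (20) and Hölder's inequality, with exponents $(2,2)$ for the first term and $(4/3,4)$ for the second,

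$$
\rho\lesssim\big(\mathbb EW_2^2(\nu,\hat\pi_\omega)\big)^{1/2}+t(n\rho^2)^{3/4}.
$$

The ratio of the last term to $\rho$ is $(t^4n^3\rho^2)^{1/4}$. As $\rho^2=b^2\theta np$ and $b\theta\le1$,

$$
t^4n^3\rho^2\le t^4n^4bp\lesssim\frac{\kappa\log^{14}N}{N}\le\frac1C .
$$

For large $C$, that term can be absorbed into the left side. Since $b^2\theta\asymp\psi(\kappa)$, we conclude that

$$
\mathbb EW_2^2(\nu,\hat\pi_\omega)\gtrsim\rho^2\asymp\frac{n\,\psi(\kappa)}{N}. \tag{21}
$$

This bound is uniform in small $s_0$. Replacing $f_\omega$ by $f_\omega*\varphi$ changes the gradient of the potential by at most $bs_0$. By (7), it moves the optimal Gaussian by at most $2bs_0$. For small enough $s_0$, (21) therefore also holds for the optimizer of the mollified potential.

#### Step 6: Passing to dimension $d$

Choose $\lfloor d/n\rfloor$ disjoint blocks $x^{(j)}$ of $n$ coordinates, and independent copies $\omega_j$ of $\omega$. Put

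$$
U(x)=\frac{\alpha_0}{2}\|x\|^2+b\sum_j(f_{\omega_j}*\varphi)(x^{(j)}).
$$

This potential is smooth and even, and $\alpha_0I\preceq\nabla^2U\preceq(\alpha_0+b)I\preceq\kappa\alpha_0I$. Its optimal Gaussian is the product of the optimizers on the blocks and on the leftover coordinates, because that product satisfies (3).

Take any $N$-query algorithm for $U$. Given its random seed and all $\omega_i$ with $i\ne j$, it is a deterministic $N$-query algorithm for $f_{\omega_j}*\varphi$. So (21) applies to the $j$th marginal of its output. The squared Wasserstein distance dominates the sum of the squared distances between block marginals. Hence

$$
\mathbb EW_2^2(\nu,\hat\pi)\gtrsim\Big\lfloor\frac dn\Big\rfloor\frac{n\,\psi(\kappa)}N\gtrsim\frac{d\,\psi(\kappa)}N .
$$

Finally, $V(x)=U(\sqrt{\alpha/\alpha_0}\,x)$ belongs to $\mathcal V$. The loss $\alpha W_2^2$ for $V$ equals $\alpha_0W_2^2\ge\frac12W_2^2$ for $U$. The supremum over $\mathcal V$ is at least the average over these potentials, which proves the lower bound. $\square$
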